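# A Short Proof of Regret Logarithmic in Price Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale [HK15] proved that regularized Follow-the-Leader has regret $O(\log Q)$ for portfolio selection and for a wider class of exp-concave costs, where $Q$ is the quadratic variation of the data. We give a new proof of their general theorem, with two features:

1. **Simplicity:** we cut time into blocks that each contribute a constant to the regret bound, and show that each block doubles a determinant that never exceeds a polynomial in $Q$. This replaces all seven lemmas behind the original proof.
2. **Strength:** the algorithm and the hypotheses are unchanged, the constants are explicit, and one of the three terms of the original bound disappears.

## 1 Introduction

A universal portfolio algorithm competes with the best constant rebalanced portfolio on every sequence of prices. Cover [Cov91] showed that over $T$ trading periods the gap in log-wealth, called the regret, can be held to $O(\log T)$.

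**Regret and variation:** A bound in terms of $T$ keeps growing even when the returns hardly change. Hazan and Kale [HK09, HK15] replaced $T$ by the quadratic variation $Q$ of the returns. In the Geometric Brownian Motion model, their bound therefore stays constant as one trades more often over a fixed period.

**Counting blocks:** Their proof compares each return vector with the running mean of the returns, and most of its length goes into controlling this moving center. We use a center that stays fixed on each of a few blocks of time. The blocks are chosen in hindsight and appear only in the analysis. Bounding the regret then amounts to counting them.

### 1.1 The Technique and Its Relation to Earlier Work

The closest work is [HK15], whose argument is the only earlier proof of the general theorem that we know. After a summation by parts, it needs four estimates (lemma numbers are theirs):

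- a semidefinite comparison between the centered and uncentered vectors (Lemma 4);
- a log-determinant bound for vector-harmonic series (Lemmas 3 and 13);
- a bound on the variation around the running mean (Lemma 6);
- a bound on the distance traveled by that mean, through the Karush–Kuhn–Tucker conditions (Lemmas 5, 7 and 8).

We need none of these, and rely instead on the three one-line facts of Section 2.1. From [HK15] we keep the algorithm, the use of the sign of the derivative, and the idea that the mean part of each cost vector should telescope while the rest is absorbed by curvature. The reduction of regret to stability is due to Kalai and Vempala [KV05]. Counting events by the doubling of a determinant is familiar from linear bandits; see [APS11], [LS20, Exercise 19.3] and [GSJ22]. The new step is to choose blocks by their accumulated stability cost and to apply this count to their scatter matrices, each centered at its own block mean.

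Chiang et al. [CYL+12] took a different route. They modified the online Newton step of [HAK07] to obtain regret logarithmic in the *gradual* variation, which also gives an $O(\log Q)$ bound for portfolios. This approach has been extended and simplified [CZT+23, YZ26]. It assumes Lipschitz gradients, whereas the theorem of Hazan and Kale puts no upper bound on second derivatives, so it does not yield that theorem. Tsai, Lin and Li [TLL23] give data-dependent portfolio bounds without a lower bound on the returns, but their worst-case regret is of order $\sqrt T$ up to logarithms.

### 1.2 The setting and the results

**Online convex optimization.** Let $K\subset\mathbb R^n$ be nonempty, compact and convex. In round $t=1,\dots,T$ the player picks $x_t\in K$, then sees a vector $v_t$ and pays $f_t(x_t)$. Here $f_t(x)=g(v_t\cdot x)$ for a twice differentiable convex function $g$. Put

$$
\text{Regret}=\sum_{t=1}^T f_t(x_t)-\min_{x\in K}\sum_{t=1}^T f_t(x),\qquad
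\mu=\frac1T\sum_{t=1}^T v_t,\qquad
Q=\sum_{t=1}^T\|v_t-\mu\|^2 .
$$

**Main theorem.** The algorithm is that of [HK15], recalled in Section 2.2.

**Theorem 1.** *Let $R,D,a,b>0$, and suppose that:*

1. *$\|v_t\|\le R$ for every $t$;*
2. *$\|x\|\le D$ for every $x\in K$;*
3. *the numbers $g'(v_t\cdot x)$, over all $t$ and $x\in K$, all lie in $[0,a]$ or all lie in $[-a,0]$;*
4. *$g''(v_t\cdot x)\ge b$ for every $t$ and $x\in K$.*

*Then Exp-Concave-FTL satisfies both*

$$
\text{Regret}\le\frac{a^2}{b}\Big(3+4n\log_2\big(1+bQ/n\big)\Big)+\frac12D^2 \tag{1}
$$

*and*

$$
\text{Regret}\le\frac{7a^2n}{b}\log_2\big(1+bQ+bR^2\big)+\frac52D^2 . \tag{2}
$$

Under the same hypotheses, Theorem 1 of [HK15] asserts

$$
\text{Regret}=O\big((a^2n/b)\log(1+bQ+bR^2)+aRD\log(1+Q/R^2)+D^2\big).
$$

Inequality (2) is this bound without its middle term. In condition 3 a single sign serves for all $t$ and $x$, exactly as in the proof in [HK15]. Appendix A shows that the algorithm needs this.

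**Portfolio selection.** Here $K$ is the probability simplex, $g=-\log$, and $v_t\in[r,1]^n$ is the vector of normalized returns, for some $r>0$. We may take $a=1/r$ and $b=D=1$. Then (1) sharpens the $O((n/r^2)\log(Q+n))$ bound of [HK15]:

**Corollary 2.** *For portfolios of $n$ assets,*

$$
\text{Regret}\le\frac{3+4n\log_2(1+Q/n)}{r^2}+\frac12 .
$$

## 2 Bounding the Regret by Counting Blocks

### 2.1 Preliminaries

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For $M\succ0$, write $\|u\|_M^2=u^\top Mu$. Expanding $\|M^{-1/2}u-M^{1/2}w\|^2\ge0$ gives

$$
u\cdot w\le\tfrac12\|u\|_{M^{-1}}^2+\tfrac12\|w\|_M^2 . \tag{3}
$$

If $S\succeq0$, the eigenvalues $\lambda_i\ge0$ of $M^{-1/2}SM^{-1/2}$ satisfy $\prod_i(1+\lambda_i)\ge1+\sum_i\lambda_i$. That is,

$$
\det(M+S)\ge\big(1+\operatorname{Tr}(M^{-1}S)\big)\det M . \tag{4}
$$

For a nonempty set $J$ of rounds, let $\mu_J$ be the mean of the vectors $v_t$ with $t\in J$, and let $S_J=\sum_{t\in J}(v_t-\mu_J)(v_t-\mu_J)^\top$ be their *scatter matrix*. For every $z\in\mathbb R^n$,

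$$
S_J\preceq\sum_{t\in J}(v_t-z)(v_t-z)^\top , \tag{5}
$$

since the right side exceeds the left by $|J|(\mu_J-z)(\mu_J-z)^\top$.

### 2.2 The algorithm and its analysis

**Algorithm Exp-Concave-FTL** [HK15]**.** In round $t$, play

$$
x_t=\arg\min_{x\in K}F_t(x),\qquad\text{where}\quad F_t(x)=\tfrac12\|x\|^2+\sum_{s<t}f_s(x).
$$

The same formula defines $x_{T+1}$.

*Proof of Theorem 1.* Replacing $g(z)$ by $g(-z)$ and each $v_t$ by $-v_t$ changes neither the costs nor $Q$. So we may assume that $g'(v_t\cdot x)\in[0,a]$. On each interval $\{v_t\cdot x:x\in K\}$, the function $g'$ increases at rate at least $b$ and stays in $[0,a]$, so the interval has length at most $a/b$. Hence

$$
W:=\max_t\max_{x,y\in K}v_t\cdot(x-y)\le\min\{a/b,\ 2RD\}. \tag{6}
$$

Define

$$
\delta_t=x_t-x_{t+1},\qquad \ell_t=f_t(x_t)-f_t(x_{t+1}),\qquad A_t=I+b\sum_{s<t}v_sv_s^\top .
$$

The usual stability estimates for Follow-the-Leader, proved in Lemma 3 below, are

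$$
\text{Regret}\le\sum_{t=1}^T\ell_t+\tfrac12D^2
\qquad\text{and}\qquad
\|\delta_t\|_{A_t}^2\le\ell_t\le a\,v_t\cdot\delta_t . \tag{7}
$$

In particular $0\le\ell_t\le a^2/b$. Call $\ell(J)=\sum_{t\in J}\ell_t$ the *weight* of a set $J$ of rounds.

**One block.** Let $J=\{p,\dots,q\}$, and let $0\prec M\preceq A_p$. For $t\in J$ we have $M\preceq A_t$, so (7) and (3) give

$$
\ell_t\;\le\;a\,\mu_J\cdot\delta_t+a(v_t-\mu_J)\cdot\delta_t
\;\le\;a\,\mu_J\cdot\delta_t+\frac{a^2}{2}\|v_t-\mu_J\|_{M^{-1}}^2+\frac12\ell_t .
$$

Sum over $t\in J$. The first terms telescope to $a\,\mu_J\cdot(x_p-x_{q+1})$, which is at most $aW$ because $\mu_J$ is an average of vectors $v_t$. Therefore

$$
\ell(J)\le2aW+a^2\operatorname{Tr}(M^{-1}S_J). \tag{8}
$$

**Counting the blocks.** Go through the rounds in order, closing a block as soon as its weight is at least $3a^2/b$. This produces consecutive blocks $J_1,\dots,J_k$, with $k\ge0$, each of weight at most $4a^2/b$. The remaining rounds have weight below $3a^2/b$. Thus

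$$
\sum_{t=1}^T\ell_t\le(3+4k)\,a^2/b . \tag{9}
$$

Put $M_0=I$ and $M_j=M_{j-1}+bS_{J_j}$. By (5) with $z=0$, we have $M_{j-1}\preceq A_p$, where $p$ is the first round of $J_j$. So (8) and (6) give

$$
\frac{3a^2}{b}\le\ell(J_j)\le\frac{2a^2}{b}+a^2\operatorname{Tr}\big(M_{j-1}^{-1}S_{J_j}\big).
$$

Hence $b\operatorname{Tr}(M_{j-1}^{-1}S_{J_j})\ge1$, and (4) shows that $\det M_j\ge2\det M_{j-1}$.

On the other hand, (5) with $z=\mu$ gives $\operatorname{Tr}M_k\le n+bQ$. By the AM–GM inequality for the eigenvalues of $M_k$,

$$
2^k\le\det M_k\le(1+bQ/n)^n .
$$

Together with (7) and (9), this proves (1).

**The second bound.** Let $L=\log_2(1+bQ+bR^2)$. If $L\ge1$, then (1) implies (2). Otherwise $b(Q+R^2)<1$, and so $b(Q+R^2)\le L$ by concavity of the logarithm. Now (8) with $J=\{1,\dots,T\}$ and $M=I$ gives

$$
\sum_{t=1}^T\ell_t\le4aRD+a^2Q\le2D^2+2a^2(R^2+Q)\le2D^2+2a^2L/b,
$$

and (2) follows from (7). $\square$

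It remains to check the standard estimates (7), in which the variation plays no part.

**Lemma 3.** *Suppose that, for every $t$, $\nabla^2f_t\succeq b\,v_tv_t^\top$ on $K$ and $\nabla f_t(x_t)=c_tv_t$ with $c_t\in[0,a]$. Then (7) holds.*

In the proof above these hypotheses hold with $c_t=g'(v_t\cdot x_t)$.

*Proof.* Since $x_t$ minimizes $F_t$ and $F_{t+1}=F_t+f_t$, we have $f_t(x_{t+1})\le F_{t+1}(x_{t+1})-F_t(x_t)$. Summing, and using $F_1\ge0$, we get for every $x\in K$

$$
\sum_{t=1}^Tf_t(x_{t+1})\le F_{T+1}(x_{T+1})\le F_{T+1}(x)\le\sum_{t=1}^Tf_t(x)+\tfrac12D^2 .
$$

This is the regret bound in (7).

For $x\in K$, optimality gives $\nabla F_t(x_t)\cdot(x-x_t)\ge0$. As $\nabla^2F_t\succeq A_t$ on $K$, Taylor's theorem yields $F_t(x)-F_t(x_t)\ge\frac12\|x-x_t\|_{A_t}^2$. Applying this at times $t+1$ and $t$, and using $A_{t+1}\succeq A_t$,

$$
\ell_t=\big[F_{t+1}(x_t)-F_{t+1}(x_{t+1})\big]+\big[F_t(x_{t+1})-F_t(x_t)\big]\ge\|\delta_t\|_{A_t}^2 .
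$$

Finally, convexity gives $\ell_t\le c_t\,v_t\cdot\delta_t$. If $\delta_t\ne0$, then $\ell_t>0$, so $v_t\cdot\delta_t>0$ and we may replace $c_t$ by $a$. If $\delta_t=0$, then $\ell_t=a\,v_t\cdot\delta_t=0$. $\square$

## 3 A Faster Variant

Exp-Concave-FTL stores all past cost functions. Following [HAK07, HK15], one can avoid this by running it on quadratic lower approximations. We use

$$
\tilde f_t(x)=f_t(x_t)+g'(v_t\cdot x_t)\,v_t\cdot(x-x_t)+\frac b2\big(v_t\cdot(x-x_t)\big)^2 .
$$

Their sum is described by $O(n^2)$ numbers, and each round requires one convex quadratic minimization over $K$.

**Theorem 4.** *Under the hypotheses of Theorem 1, this variant also satisfies (1) and (2).*

*Proof.* By Taylor's theorem $\tilde f_t\le f_t$ on $K$, with equality at $x_t$. So the regret for the costs $f_t$ is at most the regret for the costs $\tilde f_t$. After the same change of sign as before, the $\tilde f_t$ satisfy the hypotheses of Lemma 3, so (7) holds for them. Inequality (6) concerns only $K$ and the $v_t$, and so is still valid. The rest of the proof of Theorem 1 uses the costs only through (6) and (7). $\square$

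For portfolios, the variant thus attains the bound of Corollary 2. The fast algorithm in [HK15, Theorem 12] has a factor $1/r^3$ in place of $1/r^2$. This saving comes from the larger quadratic term in $\tilde f_t$, and is independent of the block argument.

## 4 Conclusions

The $O(\log Q)$ bound rests on two uses of the scatter inequality (5). With center $0$, it shows that the scatter of past blocks is available to the algorithm as curvature. With center $\mu$, it shows that the total scatter has trace at most $Q$. Since each block doubles the determinant, there are only logarithmically many blocks.

**Open questions:** The market parameter $r$ enters Corollary 2 only through the weight of a block, which is of order $1/r^2$. Hazan and Kale asked whether the dependence on $r$ can be improved, and our proof leaves this open. Could blocks defined through the local norms of a barrier regularizer reduce it?

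## References

[APS11] Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*, 2011.

[Cov91] Thomas Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

[CYL+12] Chao-Kai Chiang, Tianbao Yang, Chia-Jung Lee, Mehrdad Mahdavi, Chi-Jen Lu, Rong Jin, and Shenghuo Zhu. Online optimization with gradual variations. In *COLT*, PMLR 23:6.1–6.20, 2012.

[CZT+23] Sijia Chen, Yu-Jie Zhang, Wei-Wei Tu, Peng Zhao, and Lijun Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. arXiv:2302.04552, 2023.

[GSJ22] Spencer Gales, Sunder Sethuraman, and Kwang-Sung Jun. Norm-agnostic linear bandits. arXiv:2205.01257, 2022.

[HAK07] Elad Hazan, Amit Agarwal, and Satyen Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

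[HK09] Elad Hazan and Satyen Kale. On stochastic and worst-case models for investing. In *Advances in Neural Information Processing Systems 22*, pages 709–717, 2009.

[HK15] Elad Hazan and Satyen Kale. An online portfolio selection algorithm with regret logarithmic in price variation. *Mathematical Finance*, 25(2), 2015.

[KV05] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[LS20] Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[TLL23] Chung-En Tsai, Ying-Ting Lin, and Yen-Huan Li. Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. arXiv:2305.13946, 2023.

[YZ26] Hang Yu and Peng Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.

## A The Need for a Common Sign

This example is not used in the proofs. It shows that Exp-Concave-FTL can have regret $\Omega(\log T)$ with $Q$ bounded, if the sign in condition 3 may depend on the round.

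For an integer $m\ge3$, let $\varepsilon=1/m$, $T=m^2$ and $\sigma_t=(-1)^{t+1}$. Take $K=\{1\}\times[-\varepsilon,\varepsilon]$ and $v_t=(2\varepsilon\sigma_t,1)$. Let $g(z)=z^2/2+h(z)$, where $h$ is smooth and convex and equals $|z|$ for $|z|\ge\varepsilon$. Then $Q\le4$, and conditions 1, 2 and 4 hold with $R=D=2$ and $b=1$. Also $\sigma_tg'(v_t\cdot x)\in[0,2]$ on $K$.

The costs are

$$
f_t(1,y)=f_t(1,0)+\sigma_t(1+2\varepsilon)y+y^2/2 .
$$

So the algorithm plays $y=0$ in odd rounds and $y=-\min\{\varepsilon,(1+2\varepsilon)/t\}$ in even rounds. Compared with the fixed point $(1,0)$, it loses nothing in odd rounds and at least $\min\{\varepsilon,1/t\}$ in each even round. Summing over even $t$ between $m$ and $m^2$ gives regret $\Omega(\log T)$.
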